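\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,float,algorithm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A SHORT PROOF FOR THE PERFECT SAMPLING OF\\ MULTIVARIATE HAWKES PROCESSES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and Wang gave an algorithm that samples a stationary multivariate Hawkes process exactly, and showed that its expected cost is an explicit convex function of the algorithm parameters. We give a short, self-contained proof of their theorem. One likelihood ratio for finite clusters yields both the exponential moments that the algorithm needs and the law of the tilted cluster. The proposals then form a Poisson process whose intensity is exponential in the parameter. Exactness, the cost formula and convexity can all be read off from this intensity. The proof covers every parameter for which the algorithm is defined.
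\end{abstract}

\section{Introduction}

The multivariate Hawkes process \cite{Hawkes} is a standard model for streams of events that trigger one another. It can be built from Poisson immigrants, each of which starts an independent branching cluster \cite{HawkesOakes}. To sample its steady state after time $0$, one has to find the finitely many clusters from the infinite past that are still active at time $0$.

Brix and Kendall \cite{BrixKendall} simulated cluster processes by generating only the clusters that reach the observation window, and M{\o}ller and Rasmussen \cite{MollerRasmussen} developed this approach for Hawkes processes. Chen \cite{Chen} obtained a univariate sampler with finite expected cost by tilting each cluster with respect to its total birth time. Chen and Wang \cite{ChenWang} extended that sampler to several dimensions. Their main theorem states that it is exact, gives its expected cost, and asserts that the cost is convex in the tilting parameters. A different univariate sampler, which distinguishes one event in the window, appears in \cite[Section S6.1]{Petrillo}.

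The only proof of the multivariate theorem that we know is the one in \cite{ChenWang}. It quotes an exponential moment bound for cluster sizes and identifies the tilted cluster through a cumulant generating function. For convexity, it expands a matrix inverse as a sum over paths, differentiates each term twice, and bounds the differentiated series. We replace these steps with two observations.
\begin{itemize}
\item The density of a finite cluster is a product over its events, so the effect of tilting is a one-line formula. That formula identifies the tilted cluster. Since probabilities are at most $1$, it also gives the exponential moment bound.
\item When the expected cost is written under the \emph{original} cluster law, the normalizing constants cancel. What remains is a positive mixture of exponentials in the parameter, and convexity is immediate.
\end{itemize}
The argument also closes two gaps. In \cite{ChenWang} the tilted law is checked only for the total birth time, although the acceptance test uses more of the cluster. The bounds on the differentiated series there assume that the tilted mean matrix has row sums below $1$, which stability does not imply.

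The algorithm, the theorem and the cancellation in the acceptance step are due to \cite{Chen,ChenWang}. Exponential tilting of branching trees is classical \cite{Kennedy}; see \cite{Thevenin} for multitype trees and \cite{Karim} for Hawkes processes. Exponential moments of multitype Poisson trees, and their description as a least fixed point, are obtained by monotone iteration in \cite{Leblanc}. Returning to the original measure to see convexity is a familiar device for the variance of importance sampling \cite{RyuBoyd}. Our contribution is to combine these ideas into a short and complete proof. None of the results just mentioned is used in it, apart from the cluster representation.

Section \ref{sec:model} sets up the model. Section \ref{sec:sampling} states the algorithm and contains the whole proof. Section \ref{sec:examples} gives two examples, and Section \ref{sec:conclusion} concludes.

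\section{Model and Assumptions}\label{sec:model}

\subsection{Hawkes Process}

Fix background rates $\lambda_{0,i}>0$ and integrable excitation functions $h_{ij}:\mathbb R_+\to\mathbb R_+$ for $1\le i,j\le d$. The Hawkes process $N=(N_1,\dots,N_d)$ has conditional intensity
\[
\lambda_i(t)=\lambda_{0,i}+\sum_{j=1}^d\int_{(-\infty,t)}h_{ji}(t-s)\,dN_j(s)
\]
in direction $i$. We work with its clusters, which we define for any \emph{kernel} $g=(g_{lj})$ of nonnegative integrable functions. Write $\bar g_{lj}=\int_0^\infty g_{lj}(t)\,dt$. Event $k$ of a cluster has a direction $\sigma_k$. If $k\ge2$, it also has a parent $\pi(k)<k$ and a \emph{birth time} $b_k$, which is its delay after that parent.

\begin{algorithm}[H]
\caption{A cluster with kernel $g$ and an immigrant in direction $i$}\label{alg:cluster}
\begin{enumerate}
\item Start a list with the immigrant as event $1$, and set $\sigma_1=i$.
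\item Visit the listed events $k=1,2,\dots$ in order. For each $j=1,\dots,d$, draw $\Lambda_{kj}\sim\mathrm{Poisson}(\bar g_{\sigma_kj})$. Append $\Lambda_{kj}$ events with direction $j$, parent $k$, and independent birth times of density $g_{\sigma_kj}/\bar g_{\sigma_kj}$.
\item When all listed events have been visited, return the list $C$.
\end{enumerate}
\end{algorithm}

Let $P_i^g$ be the law of the list, which may be infinite, and let $E_i^g$ be the corresponding expectation. We omit the superscript when $g=h$. Let $|C|$ be the number of events and $\one=(1,\dots,1)^\top$. By conditioning on the previous generation, generation $n$ has mean size $(\bar g^{\,n}\one)_i$. Hence
\begin{equation}\label{eq:size}
E_i^g|C|=\sum_{n\ge0}(\bar g^{\,n}\one)_i\in[1,\infty].
\end{equation}

A finite cluster is specified by its counts $(\Lambda_{kj})$ and its birth times. Multiply the Poisson probabilities and the birth time densities in Algorithm \ref{alg:cluster}; the powers of $\bar g_{lj}$ cancel. Thus, on the set $\mathcal C$ of finite clusters, $P_i^g$ has density
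\begin{equation}\label{eq:density}
\prod_{k=1}^{|C|}\prod_{j=1}^d\frac{e^{-\bar g_{\sigma_kj}}}{\Lambda_{kj}!}\;\cdot\;\prod_{k=2}^{|C|}g_{\sigma_{\pi(k)}\sigma_k}(b_k)
\end{equation}
with respect to counting measure for the counts and Lebesgue measure for the birth times. This holds whether or not $P_i^g(\mathcal C)=1$.

The \emph{total birth time} of $C$ is $B=\sum_{k\ge2}b_k$. Its \emph{length} $L$ is the time from the immigrant to the last event. Since $L$ is the sum of the birth times along one line of descent, $L\le B$.

\subsection{Stationary Hawkes Process}

\begin{assumption}\label{asp:stable}
The spectral radius of $\bar h$ is less than $1$.
\end{assumption}
\begin{assumption}\label{asp:tail}
For some $\theta>0$, the integral $\hat h_{lj}(\theta)=\int_0^\infty e^{\theta t}h_{lj}(t)\,dt$ is finite for all $l,j$.
\end{assumption}

These are the assumptions of \cite{ChenWang}, where the second is printed for $l\le j$ but used for all pairs. To implement the algorithm one must also be able to sample the tilted birth times. That requirement plays no role in the proof.

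By Assumption \ref{asp:stable} and \eqref{eq:size}, $P_i(\mathcal C)=1$. For each $i$, independently, take a Poisson process of pairs $(t,C)$ on $\mathbb R\times\mathcal C$ with intensity $\lambda_{0,i}\,dt\,P_i(dC)$, and place the immigrant of $C$ at time $t$. The events of all these clusters form the stationary Hawkes process \cite{HawkesOakes}.

Clusters arriving after time $0$ can be generated directly. The object to be sampled is therefore $N_0=(N_0^1,\dots,N_0^d)$, where $N_0^i$ consists of the pairs in direction $i$ with $t\le0$ and $L>-t$. The $N_0^i$ are independent Poisson processes on $(-\infty,0]\times\mathcal C$ with intensities
\begin{equation}\label{eq:target}
\mu_i(dt,dC)=\lambda_{0,i}\,1\{L>-t\}\,dt\,P_i(dC).
\end{equation}

We use the following textbook facts about a Poisson process with $\sigma$-finite intensity $\nu$ \cite[Chapters 2, 3 and 5]{LastPenrose}. Its law is determined by $\nu$. Independent marking by a probability kernel $K$ gives a Poisson process with intensity $\nu(dy)K(y,dz)$. Keeping each point $y$ independently with probability $q(y)$ gives a Poisson process with intensity $q\,d\nu$. Finally, the sum of a measurable function $u\ge0$ over the points has mean $\int u\,d\nu$ (Campbell's formula).

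\section{Perfect Sampling of Hawkes Process}\label{sec:sampling}

Define
\[
\psi_i(\theta)=\log E_i\big[e^{\theta B}\big],\qquad
\Theta=\{\theta\ge0:\ \psi_i(\theta)<\infty\text{ for all }i\}.
\]
For $\theta\in\Theta$, the \emph{tilted kernel} $h^\theta$ and its mean matrix $\tilde h(\theta)$ are
\[
h^\theta_{lj}(t)=h_{lj}(t)\,e^{\theta t+\psi_j(\theta)},\qquad
\tilde h_{lj}(\theta)=\hat h_{lj}(\theta)\,e^{\psi_j(\theta)}.
\]
In the notation of \cite{ChenWang}, $\psi_j$ is $\psi_{B^j}$ and $\hat h_{lj}$ is $\bar h_{lj}\exp(\psi_{f_{lj}})$. For $x\in\mathbb R^d$, put
\[
F_l(\theta,x)=\sum_{j=1}^d\big(\hat h_{lj}(\theta)e^{x_j}-\bar h_{lj}\big),\qquad 1\le l\le d.
\]

\begin{proposition}\label{prop:tilt}
Under Assumptions \ref{asp:stable} and \ref{asp:tail}, the following hold.
\begin{enumerate}[(1)]
\item There is $\delta>0$ such that $E_i[e^{\delta(B+|C|)}]<\infty$ for all $i$. In particular, $\Theta$ is an interval containing $[0,\delta]$.
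\item For $\theta\in\Theta$, the matrix $\tilde h(\theta)$ is finite, $\psi(\theta)=F(\theta,\psi(\theta))$, and
\begin{equation}\label{eq:tilt}
P_i^{h^\theta}(dC)=e^{\theta B-\psi_i(\theta)}\,P_i(dC).
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that $\hat h(\theta)$ is finite, take any $x\in\mathbb R^d$, and let $g_{lj}(t)=h_{lj}(t)e^{\theta t+x_j}$. Replace $h$ by $g$ in \eqref{eq:density}. Every event $k$ gains a factor $e^{-F_{\sigma_k}(\theta,x)}$ in the first product, and every event except the immigrant gains $e^{\theta b_k+x_{\sigma_k}}$ in the second. So, on $\mathcal C$,
\begin{equation}\label{eq:ratio}
P_i^g(dC)=\exp\Big(\theta B-x_i+\sum_{k=1}^{|C|}\big(x_{\sigma_k}-F_{\sigma_k}(\theta,x)\big)\Big)\,P_i(dC).
\end{equation}

(1) Let $v=(I-\bar h)^{-1}\one$. Then $\varepsilon v-F(0,\varepsilon v)=\varepsilon\one+O(\varepsilon^2)$, which has positive entries for small $\varepsilon>0$. Fix such an $\varepsilon$ and set $x=\varepsilon v$. By Assumption \ref{asp:tail} and dominated convergence, $F(\theta,x)\to F(0,x)$ as $\theta\downarrow0$. Hence $x-F(\delta,x)\ge\delta\one$ for some $\delta>0$. Integrating \eqref{eq:ratio} with $\theta=\delta$ gives
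\[
e^{-x_i}E_i\big[e^{\delta(B+|C|)}\big]\le P_i^g(\mathcal C)\le1.
\]

(2) The immigrant has a $\mathrm{Poisson}(\bar h_{ij})$ number of children in direction $j$. Each child independently adds to $B$ its own birth time and the total birth time of an independent cluster of law $P_j$. The compound Poisson formula gives $\psi_i(\theta)=\sum_j(\tilde h_{ij}(\theta)-\bar h_{ij})$ in $[0,\infty]$. Thus $\tilde h(\theta)$ is finite and $\psi(\theta)=F(\theta,\psi(\theta))$. For $x=\psi(\theta)$ the sum in \eqref{eq:ratio} vanishes, which proves \eqref{eq:tilt} on $\mathcal C$. The right side of \eqref{eq:tilt} has mass $1$, so $P_i^{h^\theta}$ puts no mass outside $\mathcal C$.
\end{proof}

We can now state the sampler of \cite{ChenWang}.

\begin{algorithm}[H]
\caption{Sampling $N_0$, given $\eta\in\Theta^d$ with positive entries}\label{alg:main}
For each direction $i=1,\dots,d$, independently:
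\begin{enumerate}
\item Draw a Poisson process $\{\tau_m\}$ on $(-\infty,0]$ with rate $\lambda_{0,i}\,e^{\psi_i(\eta_i)+\eta_it}$.
\item For each $\tau_m$, draw a cluster $C_m$ by Algorithm \ref{alg:cluster} with kernel $h^{\eta_i}$ and immigrant direction $i$, and draw $U_m$ uniformly from $[0,1]$.
\item Keep $(\tau_m,C_m)$ if $L(C_m)>-\tau_m$ and $U_m\le e^{-\eta_i(B(C_m)+\tau_m)}$.
\end{enumerate}
Return the pairs that were kept.
\end{algorithm}

Random variables are counted as in \cite{Chen,ChenWang}. A proposed cluster $C$ costs $1+|C|$: one variable for the time of each event, and one for the acceptance test. Let $X(\eta)$ be the expected total cost. If some $\eta_i=0$, there are infinitely many proposals and $X(\eta)=\infty$.

\begin{theorem}[Chen and Wang]\label{thm:main}
Under Assumptions \ref{asp:stable} and \ref{asp:tail}, the output of Algorithm \ref{alg:main} has the law of $N_0$. In particular, in each direction $i$:
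\begin{enumerate}[(1)]
\item The arrival times that are kept form a Poisson process on $(-\infty,0]$ with rate $\gamma_i(t)=\lambda_{0,i}P_i(L>-t)$.
\item Given these times, the clusters are independent, and the one arriving at $t$ has law $P_i(\,\cdot\mid L>-t)$.
\end{enumerate}
The expected cost is a convex function $X:\Theta^d\to(0,\infty]$, given by
\begin{equation}\label{eq:cost}
X(\eta)=\sum_{i=1}^d\frac{\lambda_{0,i}\,e^{\psi_i(\eta_i)}}{\eta_i}\big(1+\tilde S_i(\eta_i)\big),
\end{equation}
where $\tilde S_i(\theta)$ is the $i$-th row sum of $\tilde S(\theta)=\sum_{n\ge0}\tilde h(\theta)^n$. For $0\le\theta<\sup\Theta$, this series converges and
\begin{equation}\label{eq:inverse}
\tilde S(\theta)=(I-\tilde h(\theta))^{-1}.
\end{equation}
If $\sup\Theta\in\Theta$, then \eqref{eq:inverse} also holds there whenever the inverse exists.
\end{theorem}

The theorem in \cite{ChenWang} is stated on a cube $[0,\theta_0]^d$ on which the $\psi_i$ are finite. Every such cube lies in $\Theta^d$.

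\begin{proof}
By marking and \eqref{eq:tilt}, the proposals $(\tau_m,C_m)$ in direction $i$ form a Poisson process on $(-\infty,0]\times\mathcal C$ with intensity
\begin{equation}\label{eq:proposal}
\nu_i(dt,dC)=\lambda_{0,i}\,e^{\psi_i(\eta_i)+\eta_it}\,dt\,P_i^{h^{\eta_i}}(dC)
=\lambda_{0,i}\,e^{\eta_i(B+t)}\,dt\,P_i(dC).
\end{equation}

\emph{Exactness.} On $\{L>-t\}$ we have $B+t>0$, because $B\ge L$. A proposal is therefore kept with probability $1\{L>-t\}e^{-\eta_i(B+t)}$. Multiplying the last expression in \eqref{eq:proposal} by this probability gives the intensity $\mu_i$ in \eqref{eq:target}. The directions are independent, so the output has the law of $N_0$. Statements (1) and (2) follow from marking, since $\mu_i(dt,dC)=\gamma_i(t)\,dt\,P_i(dC\mid L>-t)$.

\emph{Cost and convexity.} By Campbell's formula, $X(\eta)=\sum_i\int(1+|C|)\,d\nu_i$. The first expression for $\nu_i$ in \eqref{eq:proposal}, together with \eqref{eq:size}, gives \eqref{eq:cost}. The second gives
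\begin{equation}\label{eq:mixture}
X(\eta)=\sum_{i=1}^d\lambda_{0,i}\int_{-\infty}^0E_i\big[(1+|C|)\,e^{\eta_i(B+t)}\big]\,dt,
\end{equation}
also when some $\eta_i=0$. The integrand is convex in $\eta$, and the measures do not depend on $\eta$. Hence $X$ is convex.

\emph{The inverse.} For $0\le\theta<\sup\Theta$, choose $r>1$ with $r\theta\in\Theta$. By \eqref{eq:size}, \eqref{eq:tilt}, H\"older's inequality and Proposition \ref{prop:tilt}(1), for every $l$,
\[
e^{\psi_l(\theta)}\tilde S_l(\theta)=E_l\big[|C|e^{\theta B}\big]
\le\big(E_l\big[|C|^{r/(r-1)}\big]\big)^{1-1/r}\,e^{\psi_l(r\theta)/r}<\infty.
\]
So the nonnegative series $\tilde S(\theta)$ converges, and its sum is the inverse of $I-\tilde h(\theta)$. For the endpoint, let $\theta\uparrow\sup\Theta$ in \eqref{eq:inverse}. Both $\tilde h(\theta)$ and $\tilde S(\theta)$ tend to their endpoint values by monotone convergence, and matrix inversion is continuous at an invertible matrix.
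\end{proof}

\begin{remark}\label{rem:least}
The system $x=F(\theta,x)$, from which $\psi(\theta)$ is computed in practice, can have several solutions. For any solution $x\in\mathbb R^d$, integrating \eqref{eq:ratio} gives $e^{\psi_i(\theta)-x_i}\le1$. Thus the system is solvable for $\theta\ge0$ exactly when $\theta\in\Theta$, and $\psi(\theta)$ is its least solution.
\end{remark}

\begin{remark}
Since $B+t\ne0$ for almost every $t$, \eqref{eq:mixture} shows that $X$ is strictly convex where it is finite. It therefore has at most one minimizer. Convexity also holds if $1+|C|$ is replaced by any nonnegative cost per cluster that does not depend on $\eta$, for example one that charges for the Poisson counts.
\end{remark}

\section{Examples}\label{sec:examples}

\paragraph{The endpoint of $\Theta$.} Let $d=1$ and $h(t)=a\beta e^{-\beta t}$, with $0<a<1$ and $\beta>0$. For $\theta<\beta$, the equation $x=F(\theta,x)$ reads
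\[
(x+a)e^{-x}=\frac{a\beta}{\beta-\theta}.
\]
The left side has maximum $e^{a-1}$, attained only at $x=1-a$. By Remark \ref{rem:least}, $\Theta=[0,\theta^*]$ with $\theta^*=\beta(1-ae^{1-a})$, and $\psi(\theta^*)=1-a$. Hence $\tilde h(\theta^*)=a+\psi(\theta^*)=1$. At $\theta^*$ the algorithm is exact and stops almost surely, but its expected cost is infinite. So the condition on the inverse at the endpoint cannot be dropped.

\paragraph{Large row sums.} Take exponential excitation functions with
\[
\bar h=\begin{pmatrix}0.1&2\\0.1&0.1\end{pmatrix}.
\]
The spectral radius is $0.1+\sqrt{0.2}<1$, so Theorem \ref{thm:main} applies. Since $\tilde h(\theta)\ge\bar h$ entrywise, the first row sum of $\tilde h(\theta)$ exceeds $2$ for every $\theta\in\Theta$. The row-sum bound used for convexity in \cite{ChenWang} is thus unavailable for this model.

\section{Conclusion}\label{sec:conclusion}

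The theorem of Chen and Wang rests on two formulas. The likelihood ratio \eqref{eq:ratio} shows that the tilted cluster exists and can be generated by Algorithm \ref{alg:cluster}. The proposal intensity \eqref{eq:proposal} then gives exactness when it is thinned, and the cost and its convexity when it is integrated.

\end{document}
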